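# Sharp Gain-Independent Spacing Limits for Funnel-Controlled Platoons under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trakas, Bechlioulis and Berger proved an input-constrained funnel controller for platoons safe under a headway condition that does not involve the gains. We determine how far such a condition can be relaxed. Call a spacing policy feasible if, from arbitrary initial speeds and zero accelerations, the errors stay in their funnels for all platoon lengths, gains, funnel widths and admissible loads. Consider the $C^1$ policies that increase with the follower's speed and do not increase with the predecessor's. Given positive braking and propulsion margins, their infimal feasible cruising gap at speed $v$ is
$$\int_0^v y\Big(\frac1\delta-\frac1{\max\{\bar a_0,\ \delta+J(y)\}}\Big)dy .$$
Here $\delta$ is the guaranteed deceleration, $\bar a_0$ bounds the leader's acceleration, and $J$ is the range of the uncertain load per unit mass. Quadratic spacing is therefore necessary even if the leader never brakes. For the original policy we find the critical headway, exactly in the limit of vanishing smoothing. In an example where the known condition requires 385.7 s, a headway of 0.35 s suffices and 0.24 s is infeasible. The matching counterexamples use abrupt load changes and strongly different tunings. They end at the funnel boundary, where the controller is singular, and not in a collision.

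**Index Terms.** Decentralized control; funnel control; input constraints; performance limitations; vehicle platoons.

## I. Introduction

The capacity gained by platooning depends on the gaps that a controller can certify. Funnel control is attractive for this task because its guarantees need no exact vehicle model and hold for all positive gains. It is then natural to ask how much road space such a guarantee costs when the actuators are limited.

Safe gaps are classically obtained by comparing stopping distances [3]–[5]. A vehicle that decelerates at $\delta$, behind one that may decelerate at $A>\delta$, needs the cruising gap $\frac{v^2}{2}(\frac1\delta-\frac1A)$. Control barrier functions turn such margins into invariance conditions [6], and a difference of braking distances also enters the dynamic headway of [7]. The nonlinear headway controller of [8] combines safety and string stability for vehicles whose acceleration can be assigned. The impossibility results in [9], [10] concern disturbance amplification under constant spacing.

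Our starting point is the controller of [1], which extends the funnel approach of [2] to vehicles with different braking and propulsion limits. Its headway condition is conservative, and [1] asks for weaker safety conditions. Stopping distances do not answer this question, since they give no bound on the cruising gap when the leader is gentle. The missing quantity is the braking that the controlled platoon can generate by itself.

The main contributions are as follows.

- **(C1)** We give a pointwise condition on the spacing policy under which the conclusions of [1, Theorem 1] hold. It does not involve the propulsion limits and covers sustained saturation.
- **(C2)** We construct a cascade in which each follower adds its whole load range to the deceleration it receives. This yields a lower bound on the cruising gap of every feasible policy, and we show that the bound is the exact infimum.
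- **(C3)** For the policy of [1], we identify the critical headway as the smoothing vanishes. We also show that identical vehicles with identical narrow funnels can fail when the headway and the smoothing are small enough.

The optimal policy has the classical stopping-distance form. What is new is the deceleration that must be inserted in it, and its necessity behind a constant-speed leader. The example with identical vehicles uses a logarithmic profile, an idea taken from the accelerating potentials of [11].

### A. Nomenclature

We write $z_+=\max\{z,0\}$. The partial derivatives of $P(v,\hat v)$ are $P_1$ and $P_2$. Relations between time derivatives hold almost everywhere. The labels (P1)–(P6) refer to [1, Assumption 4].

### B. Vehicle dynamics

We use the model of [1]. The leader has index $0$. Follower $i\in\{1,\dots,N\}$ has position $x_i$, speed $v_i=\dot x_i$ and gap $q_i=x_{i-1}-x_i$. Its net force is $\varphi_i=u_i-f_i+d_i$, where
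$$f_i=m_ig\sin\theta_i(x_i)+s_\kappa(v_i)\big(m_igC_{i,r}+c_i(t,x_i)v_i^2\big)$$
and $s_\kappa(v)=\operatorname{erf}(\kappa v)$. The input is confined to
$$-c_{d,i}m_ig\le u_i\le \bar u_i:=c_{a,i}m_ig .$$
We call $f_i-d_i$ the load. A design speed $v_{\max}$ is fixed.

**Assumption 1.** The leader speed is Lipschitz, with $v_0\ge0$, $\sup v_0<v_{\max}$ and $|\dot v_0|\le\bar a_0$. The value $\bar a_0=0$ is allowed.

**Assumption 2.** For fixed positive bounds, and with $\bar\theta\in[0,\pi/2)$,
$$\underline m\le m_i\le\bar m,\qquad |\theta_i|\le\bar\theta,\qquad |d_i|\le\bar d,\qquad 0<c_i\le\bar c_\rho,$$
$$0<C_{i,r}\le\bar C_r,\qquad \underline c_d\le c_{d,i}\le\bar c_d,\qquad \underline c_a\le c_{a,i}\le\bar c_a .$$
The data are measurable in $t$ and locally Lipschitz in $x$, uniformly on compact time intervals.

As in (P1)–(P6), no credit is taken for a minimum of drag or friction. Put $\varpi=\sin\bar\theta+\bar d/(\underline m g)$.

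**Assumption 3.** The braking and propulsion margins are positive:
$$\delta:=g(\underline c_d-\varpi)>0,\qquad \underline\alpha:=g(\underline c_a-\varpi-\bar C_r)-\bar c_\rho v_{\max}^2/\underline m>0 .$$

These assumptions are in force throughout. We define
$$J(v):=2g\varpi+s_\kappa(v)\,\bar c_\rho v^2/\underline m,\qquad A(v):=\max\{\bar a_0,\ \delta+J(v)\}. \tag{1}$$
The deceleration that the current input guarantees is
$$b_i:=-u_i/m_i-g\varpi+gC_{i,r}s_\kappa(v_i).$$
Indeed, for $0\le v_i<v_{\max}$,
$$b_i\le-\varphi_i/m_i\le b_i+J(v_i),\qquad\text{and}\qquad \varphi_i/m_i\ge\underline\alpha\ \text{ if }u_i=\bar u_i . \tag{2}$$

### C. Control objectives

We seek spacing policies that

- **(O1)** keep every error inside its funnel for all time, which excludes collisions;
- **(O2)** do so for every platoon length and all gains and funnel widths;
- **(O3)** use the smallest possible gap when the vehicles cruise at a common speed.

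Objective (O2) reflects the form of the headway condition in [1], which reads
$$\lambda>\frac{\beta}{\underline\alpha},\qquad \beta=v_{\max}\Big(1+\frac{\max\{\bar a,\bar a_0\}}{\delta}\Big), \tag{P3}$$
with $\bar a=g(\bar c_d+\bar C_r+\varpi)+\bar c_\rho v_{\max}^2/\underline m$.

### D. Organization of the paper

Section II describes the controller for a general spacing policy. Section III states the results, Section IV evaluates them on an example from [1], and Section V concludes. The proofs are in the appendices.

## II. Decentralized control design

### A. Standstill mechanism

Backward motion is excluded by
$$m_i\dot v_i=\varphi_i\ \text{ if }v_i>0,\qquad m_i\dot v_i=(\varphi_i)_+\ \text{ if }v_i=0 . \tag{3}$$
Every switching solution in the sense of [1] satisfies (3). We do not need a dwell time.

### B. Spacing policies

A *policy* is a $C^1$ function $P:[0,v_{\max})^2\to[0,\infty)$ with $P_1>0$ and $P_2\le0$. Its arguments are the speeds of the follower and of its predecessor. Its *cruising gap* is $h_P(v):=P(v,v)$.

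A policy is *one-sided* if $P(v,\hat v)=h_P(v)$ for $\hat v\ge v$ and
$$\inf h_P'>0,\qquad \lim_{v\to v_{\max}}h_P(v)=\infty,\qquad L:=\sup|P_2|<\infty .$$
Then $P(v,\hat v)\ge h_P(v)$ for all $\hat v$. The policy of [1] is the one-sided policy
$$P(v,\hat v)=h(v)+\sigma_a\Big(\frac{v^2-\hat v^2}{2\delta}\Big),\qquad h(v)=\lambda v+\frac{\mu v^2}{v_{\max}-v}, \tag{4}$$
with $\lambda,\mu,a>0$. We use the smoothing proposed there, $\sigma_a(r)=r_+-(1-e^{-ar_+})/a$.

### C. High-level control design

Let $\Lambda(\xi)=\frac1{1-\xi^2}\ln\frac{1+\xi}{1-\xi}$. This is an odd increasing bijection from $(-1,1)$ to $\mathbb R$. For positive parameters $k_i,W_i,\ell_i,\gamma$, the controller is
$$\boxed{\begin{aligned}
w_i&=q_i-P(v_i,v_{i-1}),\qquad \xi_i=1-2w_i/Y_i,\\
u_{d,i}&=-k_i\Lambda(\xi_i),\qquad u_i=\operatorname{sat}(u_{d,i}),\\
\dot Y_i&=-\ell_i(Y_i-W_i)+\gamma\,\frac{(u_{d,i}-\bar u_i)_+}{1-\xi_i},\qquad Y_i(0)=W_i ,
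\end{aligned}} \tag{5}$$
where sat projects onto the input interval. With policy (4), this is the controller of [1], written in terms of the funnel width $Y_i=\psi^d_{f,i}-\psi^a_i$ and its nominal value $W_i=\psi^d_{f,i}+\psi^a_{f,i}$.

The closed loop is defined where $0<w_i<Y_i$ and $0\le v_i<v_{\max}$, and we always start in this domain. There, $\varphi_i$ and $\dot Y_i$ are locally Lipschitz in the state. Equation (3) says that $v_i$ is the Skorokhod reflection [12]
$$y(t)-\min\{0,\min_{s\le t}y(s)\}\qquad\text{of}\qquad y(t)=v_i(0)+\int_0^t\varphi_i/m_i .$$
The reflection is 2-Lipschitz in the supremum norm. Picard iteration therefore gives a unique maximal solution, which can end in finite time only by leaving every compact subset of the domain.

The loop *breaks down* if some $w_i$ tends to $0$ in finite time. Then $u_{d,i}\to-\infty$, and (5) ceases to be defined.

A start is *balanced* if $-J(v_i(0))\le b_i(0)\le0$ for all $i$. By (2), this covers all starts with zero net forces. The initial speeds are arbitrary in $[0,v_{\max})$.

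**Definition 1.** A policy is *feasible* if the solution is global for every $N$, every platoon satisfying Assumptions 1 and 2, all positive $k_i,W_i,\ell_i,\gamma$, and every balanced start.

## III. Stability analysis

The proofs rest on the identity
$$\dot w_i=P_1(v_i,v_{i-1})\big[-\dot v_i-R(v_i,v_{i-1},-\dot v_{i-1})\big],\qquad R(v,\hat v,B):=\frac{v-\hat v+B\,|P_2(v,\hat v)|}{P_1(v,\hat v)} . \tag{6}$$
Thus $R$ is the deceleration that keeps $w_i$ constant when the predecessor decelerates at rate $B$. We begin with a sufficient condition.

**Theorem 1.** *Let $P$ be one-sided. Let $\delta_0\ge\delta$ satisfy $b_i(0)\le\delta_0$ for all $i$, and put $\tilde A=\max\{\bar a_0,\delta_0+J\}$. Suppose that*
$$R\big(v,\hat v,\tilde A(\hat v)\big)\le\delta\qquad\text{for }0\le\hat v<v<v_{\max}. \tag{7}$$
*Then the solution has the following properties.*

1. *It is global, with $q_i>0$ and $0\le v_i<v_{\max}$.*
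2. *The braking demand satisfies $u_{d,i}\ge\min\{u_{d,i}(0),-\underline c_dm_ig\}$, and $-\dot v_i\le\delta_0+J(v_i)$.*
3. *The signals $Y_i$ and $u_{d,i}$ are bounded. The bounds are independent of $i$ and $N$ if $W_i$, $\ell_i$, $1/\ell_i$ and $|u_{d,i}(0)|$ are uniformly bounded.*
4. *The speed $v_i(t)$ lies within*
$$\Theta_i=\frac{\sup Y_i+\sup_{v,\hat v}\big(P(v,\hat v)-h_P(v)\big)}{\inf h_P'}$$
*of the smallest interval containing $v_i(0)$ and $v_{i-1}([0,t])$.*

*In particular, $P$ is feasible if (7) holds with $\tilde A=A$.*

*Proof.* The braking demand cannot increase once it guarantees the deceleration $\delta$. This bounds the deceleration passed to the next vehicle and closes an induction along the platoon. The funnel stays bounded because propulsion saturation raises the speed, which is limited. The details are in Appendix A. ∎

**Remark 1 (Comparison with [1]).** The choice $\delta_0=g(\bar c_d+\bar C_r-\varpi)$ covers every start and gives $\tilde A\le\max\{\bar a,\bar a_0\}$. Under (P1) we have $\underline\alpha\le\delta$, so (P3) implies (7) for policy (4). As in [1], the offset $\Theta_i$ contains the realized funnel width. At small headways it can exceed $v_{\max}$, and we do not claim small velocity offsets there.

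The lower bounds come from the following construction.

**Lemma 1 (Braking cascade).** *Let $P$ be any policy. Given $0<y_0<\dots<y_n<v_{\max}$ and $B_0\in[0,\bar a_0]$, define*
$$M_i=R(y_i,y_{i-1},B_{i-1}),\qquad B_i=M_i+J(y_i),\qquad i=1,\dots,n. \tag{8}$$
*If $M_n>\delta$, then some platoon of at most $n$ followers breaks down from a balanced start with speeds $y_i$, while the leader decelerates at the constant rate $B_0$. The followers have equal masses and actuator limits. The parameters $\ell_i,\gamma$, and either all $k_i$ or all $W_i$, may be prescribed arbitrarily.*

*Proof.* Follower $i$ is kept under nearly minimal load until its deceleration is almost $M_i$. The load is then raised. Since the input is continuous, the deceleration briefly comes close to $M_i+J(y_i)$. The next follower is tuned to react within this interval. The details are in Appendix B. ∎

We can now state the main result.

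**Theorem 2.** *Let*
$$H^*(v):=\int_0^v y\Big(\frac1\delta-\frac1{A(y)}\Big)dy,\qquad E(v):=\int_0^v\frac{y}{A(y)}\,dy .$$

1. *Every feasible policy satisfies $h_P(v)\ge h_P(0)+H^*(v)$ for all $v\in[0,v_{\max})$.*
2. *If $\mu>0$ and $\lambda\ge\delta^{-1}\sqrt{A(v_{\max})/(ea)}$, then the policy*
$$P^*(v,\hat v)=H^*(v)+h(v)+\sigma_a\big(E(v)-E(\hat v)\big)$$
*satisfies (7) with $\tilde A=A$ and is feasible.*

*Hence $H^*(v)$ is the infimum of $h_P(v)$ over all feasible policies.*

*Proof.* Let $M(v)$ be the largest deceleration that cascades demand at speed $v$. Feasibility forces $M\le\delta$. Since a cascade can always be extended, braking at $M$ must compensate a predecessor that brakes at $\max\{\bar a_0,M+J\}$. Integrating this inequality gives the bound. The details are in Appendix C. ∎

**Remark 2 (A gentle leader does not help).** For $0\le\bar a_0\le\delta+2g\varpi$ we have $A=\delta+J$, so $H^*$ does not depend on $\bar a_0$, and
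$$H^*(v)\ge\frac{g\varpi\,v^2}{\delta(\delta+2g\varpi)} .$$
A constant-speed leader thus costs as much space as one that brakes harder than the followers are guaranteed to. Stronger brakes on some followers cost nothing, since $\bar c_d$ does not appear.

For the original policy, define
$$\lambda^*:=\sup_{0\le v<v_{\max}}\Big[\frac{v\,(A(v)-\delta)}{\delta^2}-\mu\,\frac{v(2v_{\max}-v)}{(v_{\max}-v)^2}\Big]. \tag{9}$$

**Theorem 3.** *Consider policy (4).*

1. *If $\lambda\ge\lambda^*+(ea\delta)^{-1/2}$, then it is feasible. More generally, (7) holds if this inequality holds with $\tilde A$ in place of $A$ in (9).*
2. *If $0<\lambda<\lambda^*$ and $\eta>0$, then for all sufficiently large $a$ some platoon breaks down from a balanced start whose speeds are within $\eta$ of the leader's. If $\bar a_0\le\delta+2g\varpi$, the leader's speed can be taken constant.*

*Proof.* The first assertion is a direct estimate of (7). The second applies Lemma 1 to closely spaced speeds. See Appendix D. ∎

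**Remark 3 (The other hypotheses of [1]).** The examples have finitely many vehicles, positive speeds, and drag and friction coefficients bounded away from zero. They also satisfy $w_i(0)>0$ and $|u_{d,i}(0)|<\bar u_i$, which gives (P4) and (P5). If the fixed bounds satisfy (P1), then (P3) is the only hypothesis of [1, Theorem 1] that fails. That theorem therefore becomes false if its headway threshold is lowered below $\lambda^*$.

The cascade uses strongly different tunings. The last result shows that a common tuning does not remove the need for a headway.

**Theorem 4.** *Fix a vehicle with constant drag coefficient on a level road, a gain $k$, and a speed $v^\circ\in(0,v_{\max})$. There are $N$ and $\eta>0$ with the following property. Let $N$ copies of this vehicle use policy (4), gain $k$ and a common width $W$, where*
$$h'(v^\circ)\le\eta,\qquad W\le\eta,\qquad aW\ge1/\eta .$$
*Let them start in steady formation behind a leader with constant speed $v^\circ$. Then some disturbances $|d_i|\le\bar d$ cause a breakdown.*

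*Proof.* We prescribe a motion in which the funnel error grows logarithmically toward the last vehicle and the final time. The disturbances needed to produce it are small. See Appendix E. ∎

## IV. Numerical example

We evaluate the formulas for the bounds of Case 2 in [1]. No simulation is involved. In SI units,
$$\underline m=400,\quad \bar\theta=0.05,\quad \bar d=150,\quad \bar c_\rho=0.4992,\quad \bar C_r=0.01,\quad \kappa=10,$$
$$\underline c_d=\bar c_d=1,\quad \underline c_a=0.2,\quad v_{\max}=26,\quad \bar a_0=5,\quad \mu=0.02,\quad a=50 .$$
Then $\delta\approx8.945$ and $J(v)\approx1.731+0.001248\,v^2$.

*Sufficient headway.* The supremum in (9) is attained near $v=16.8$ and equals approximately $0.298$. The smoothing term is approximately $0.029$. Hence $\lambda\ge0.33$ s is feasible. For arbitrary initial errors we take $\delta_0=\delta+g\bar C_r$ and find that $\lambda\ge0.35$ s suffices. This covers the simulation in [1] with $\lambda=1.1$ s, which lies outside (P3).

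*Infeasible headway.* Let $\lambda\le0.24$, $B_0=0$ and $y_i=16.2+0.05i$ for $0\le i\le20$. On every link, $\sigma_a'\ge0.989$, $\delta h'(y_i)\le3.53$ and $J(y_i)\ge2.058$. Therefore
$$\frac{|P_2|}{P_1}\ge\frac{0.989\cdot16.2}{3.53+0.989\cdot16.25}>0.817,\qquad M_{20}\ge2.058\sum_{j=1}^{19}0.817^j>8.98>\delta .$$
By Lemma 1, at most 20 suitably tuned followers within these bounds break down behind a constant-speed leader.

| Design | Cruising gap $h_P$ at 18 m/s |
|---|---|
| Condition (P3), $\lambda>385.7$ s | 6.9 km |
| Simulation in [1], $\lambda=1.1$ s | 20.6 m |
| Theorem 3, $\lambda=0.33$ s | 6.75 m |
| Infimum over feasible policies | 3.2 m |

## V. Conclusion

We determined the least cruising gap for which the funnel controller of [1] remains well defined for all tunings and platoon lengths. Unless the leader brakes very hard, this gap is set by the weakest brakes and the load uncertainty.

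The lower bounds concern the singularity of the controller. They do not assert a collision under an emergency law applied afterwards. Smaller gaps may also suffice for a particular tuning. For identical controllers, Theorem 4 gives only a very small lower bound on the headway, and the exact threshold remains open.

## Appendix A. Proof of Theorem 1

Put $\hat a=\max\{\bar a_0,g(\bar c_a+\varpi)\}$. By Assumptions 1 and 2, this bounds every $\dot v_i$ from above.

We use induction on $i$. Assume that $v_{i-1}$ exists for all time, takes values in $[0,v_{\max})$, and satisfies $-\dot v_{i-1}\le\tilde A(v_{i-1})$. This holds for the leader. Let $[0,\omega)$ be the maximal interval of existence for vehicle $i$. By (5), $Y_i\ge W_i$.

*Step 1: Braking demand.* Consider an interval on which $b_i\ge\delta$. By (2), $u_i<\bar u_i$ there, so $\dot Y_i\le0$.

Where $v_i>0$, (2) gives $-\dot v_i\ge\delta$. Hence $\dot w_i\ge0$ by (6). For $v_{i-1}<v_i$ this uses (7), and for $v_{i-1}\ge v_i$ we have $P_2=0$ and $R\le0$. Where $v_i=0$, we have $\dot v_i=0$ and $P_2=0$, so $\dot w_i=v_{i-1}\ge0$.

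Thus $\xi_i$ and $v_i$ are nonincreasing on the interval. So is $b_i$, which is a nondecreasing function of both. It follows that $b_i\le\delta_0$ on $[0,\omega)$, and (2) gives
$$-\dot v_i\le\delta_0+J(v_i)\le\tilde A(v_i).$$
If $u_{d,i}\le-\underline c_dm_ig$ on an interval, then $b_i\ge\delta$ there, so $u_{d,i}$ is nondecreasing. This proves assertion 2 on $[0,\omega)$.

*Step 2: Funnel width.* Let $\phi=1+\Lambda^{-1}(\bar u_i/k_i)\in(1,2)$. We have $u_i=\bar u_i$ exactly on the set $S=\{t:2w_i/\phi\ge Y_i\}$. On $S$,
$$\dot v_i\ge\underline\alpha,\qquad \dot w_i=v_{i-1}-v_i-P_1\dot v_i+|P_2|\dot v_{i-1}\le\beta_*:=v_{\max}+L\hat a . \tag{10}$$
Set $c=2\beta_*/\underline\alpha$, $\bar A=\tilde A(v_{\max})$ and
$$U=\max\{Y_i,\,2w_i/\phi\}-cv_i .$$
On $S$, (10) gives $\dot U\le0$. Off $S$,
$$\dot U=-\ell_i(Y_i-W_i)-c\dot v_i\le-\ell_i(U-W_i)+c\bar A .$$
Since $U(0)\le2W_i$, we obtain $U\le2W_i+c\bar A/\ell_i$. Therefore
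$$Y_i\le\bar Y_i:=2W_i+c\,(v_{\max}+\bar A/\ell_i).$$

*Step 3: Propulsion demand.* On $S$, (5) and (10) give
$$-Y_i\dot\xi_i=2\dot w_i-(1-\xi_i)\dot Y_i\le2\beta_*+2\ell_i\bar Y_i-\gamma(u_{d,i}-\bar u_i).$$
As $u_{d,i}$ is a decreasing function of $\xi_i$,
$$u_{d,i}\le\max\{u_{d,i}(0),\ \bar u_i+2(\beta_*+\ell_i\bar Y_i)/\gamma\}.$$

*Step 4: Global existence.* By Steps 1–3, $\xi_i$ stays in a compact subset of $(-1,1)$, and $Y_i\in[W_i,\bar Y_i]$. Moreover,
$$0\le h_P(v_i(t))<q_i(t)\le q_i(0)+v_{\max}t .$$
If $\omega$ were finite, $v_i$ would stay away from $v_{\max}$, and the solution could be continued. Hence $\omega=\infty$. This closes the induction and proves assertions 1–3.

*Step 5: Link-wise bound.* We follow Step 6 of the proof in [1]. Let $[v_-,v_+]$ be the interval in assertion 4.

If $v_i(t)<v_-$, let $s<t$ be the last time with $v_i(s)=v_-$. On $[s,t]$ we have $v_i\le v_{i-1}$, so
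$$h_P(v_-)<q_i(s)\le q_i(t)<h_P(v_i(t))+Y_i(t).$$
If $v_i(t)>v_+$, let $s<t$ be the last time with $v_i(s)=v_+$. Then
$$h_P(v_i(t))<q_i(t)\le q_i(s)<P(v_+,v_{i-1}(s))+Y_i(s).$$
The lower bound on $h_P'$ gives assertion 4. ∎

## Appendix B. Proof of Lemma 1

*Step 1: Constants.* For $\varepsilon\in(0,\bar d/\underline m)$, define $B_0'=B_0$ and
$$M_i'=R(y_i,y_{i-1},B_{i-1}')-2\varepsilon,\qquad B_i'=M_i'+J(y_i)-2\varepsilon .$$
All $M_i$ are positive, and $M_n>\delta$. We can therefore fix $\varepsilon$ such that $M_i'>\varepsilon$ for all $i$ and $M_n'>\delta+\varepsilon$.

Give every follower the mass $\underline m$ and the limits $\underline c_d,\underline c_a$. Choose a friction coefficient $C_r\in(0,\bar C_r]$ and a number $c_0\in(0,\bar c_\rho]$ with
$$\underline m gC_r+c_0v_{\max}^2\le\underline m\varepsilon .$$

Accelerations are bounded independently of the tuning and the loads. Hence there is $T_0>0$ such that, on $[0,T_0]$, every motion with initial speeds $y_i$ has strictly ordered speeds in a fixed compact subset of $(0,v_{\max})$, and
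$$R(v_i,v_{i-1},B_{i-1}')\ge M_i'+\varepsilon,\qquad J(v_i)\ge J(y_i)-\varepsilon/2 . \tag{11}$$
Let $p_0>0$ be a lower bound for $P_1$ at these speeds.

Write $D_i=-\dot v_i$. We add vehicles one at a time. Each new vehicle either breaks down or admits times $0\le S_i<T_i\le T_{i-1}$ with
$$D_i\ge0\ \text{ on }[0,T_i],\qquad D_i\ge B_i'\ \text{ on }[S_i,T_i]. \tag{12}$$
The leader decelerates at rate $B_0$ until $T_0$ and then keeps its speed. It satisfies (12) with $S_0=0$. Assume (12) for vehicle $i-1$.

*Step 2: Low load.* Take $\theta_i=-\bar\theta$, $c_i=c_0$ and, along the resulting solution,
$$d_i(t)=\bar d-\underline m\varepsilon+s_\kappa(v_i)(\underline m gC_r+c_0v_i^2)\in[0,\bar d].$$
The load per unit mass is then $-g\varpi+\varepsilon$, so
$$D_i=-u_i/\underline m-g\varpi+\varepsilon\le\delta+\varepsilon . \tag{13}$$
Choose the initial gap so that $D_i(0)=0$. The start is then balanced, and
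$$w_i(0)=\frac{W_i}2\Big[1-\Lambda^{-1}\Big(\frac{\underline m(g\varpi-\varepsilon)}{k_i}\Big)\Big].$$
Since $g\varpi>\varepsilon$, this tends to zero if either $W_i$ or $k_i$ does. Choose the free parameter so that
$$w_i(0)<p_0\,\varepsilon\,(T_{i-1}-S_{i-1}). \tag{14}$$

First freeze $Y_i=W_i$. On $[0,T_{i-1}]$ we have $R(v_i,v_{i-1},D_{i-1})\ge0$. Whenever $w_i>w_i(0)$, we have $D_i<0$, and (6) gives $\dot w_i<0$. Thus $w_i\le w_i(0)$, $D_i\ge0$ and $u_{d,i}<0$. The adaptation is therefore inactive, and the frozen solution is the true one.

If this solution does not exist on all of $[0,T_{i-1}]$, the only possible cause is that the Lipschitz function $w_i$ tends to zero. This is a breakdown, and we stop.

Otherwise there is $t_i\in[S_{i-1},T_{i-1})$ with
$$D_i(t_i)>M_i' .$$
Indeed, if there were none, then (6), (11) and (12) would give $\dot w_i\le-p_0\varepsilon$ on that interval. Together with (14), this contradicts $w_i>0$.

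For $i=n$, such a time is excluded by (13). The construction therefore stops no later than vehicle $n$.

*Step 3: High load.* Keep the motion up to $t_i$. From then on, take $d_i=-\bar d$ and $c_i=\bar c_\rho$. Let $\theta_i$ rise linearly from $-\bar\theta$ to $\bar\theta$ on a short stretch of road beginning at $x_i(t_i)$, and stay constant afterwards.

The derivative $\dot w_i$ is bounded independently of the length of this stretch. Hence there is $T_i\in(t_i,T_{i-1}]$, also independent of it, such that the solution exists on $[t_i,T_i]$ with
$$u_{d,i}<0,\qquad |u_i-u_i(t_i)|\le\underline m\varepsilon/2 .$$
Make the stretch so short that it is passed at a time $S_i<T_i$.

On $[t_i,T_i]$, the load per unit mass is at least $-g\varpi+2\bar d/\underline m>-g\varpi+\varepsilon$. Thus $D_i\ge M_i'-\varepsilon/2>0$. On $[S_i,T_i]$, it is at least $-g\varpi+J(v_i)$, so
$$D_i\ge M_i'-\varepsilon/2-\varepsilon+J(v_i)\ge B_i' .$$
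This is (12) for vehicle $i$. ∎

## Appendix C. Proof of Theorem 2

*Step 1: The largest demanded deceleration.* Let $P$ be feasible. For $y\in(0,v_{\max})$, let $M(y)$ be the supremum of $M_n$ in (8) over all $n\ge1$, all $B_0\in[0,\bar a_0]$, and all chains with $y_n=y$. By Lemma 1,
$$0<M(y)\le\delta .$$
For fixed earlier entries of a chain, $M_n$ is continuous in $y_n$ on the open interval $(y_{n-1},v_{\max})$. Hence $M$ is lower semicontinuous. In particular, it is measurable and bounded away from zero on compact sets.

Put $B=\max\{\bar a_0,M+J\}$, and let $0<\hat v<v<v_{\max}$. We may use the chain $(\hat v,v)$ with $B_0=\bar a_0$, or append $v$ to any chain ending at $\hat v$. Therefore $M(v)\ge R(v,\hat v,B(\hat v))$, that is,
$$P_1(v,\hat v)M(v)-|P_2(v,\hat v)|B(\hat v)\ge v-\hat v . \tag{15}$$

*Step 2: Integration.* Fix $0<\eta<V<v_{\max}$, and put $T=\int_\eta^Vdy/M(y)$. Define two auxiliary curves on $[0,T]$ by
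$$\int_{v(t)}^V\frac{dy}{M(y)}=t,\qquad \int_{\hat v(t)}^V\frac{dy}{B(y)}=t,$$
where $\hat v$ is held at $\eta$ once it reaches that value. These curves need not be closed-loop motions.

Both integrals are bi-Lipschitz functions of their lower limits. Hence $\dot v=-M(v)$ and $-B(\hat v)\le\dot{\hat v}\le0$. Since $B>M$, we have $\hat v<v$ on $(0,T)$, and both curves end at $\eta$. By (15),
$$\frac d{dt}P(v,\hat v)\le-(v-\hat v).$$
Integrating and changing variables gives
$$h_P(V)-h_P(\eta)\ge\int_0^T\big[(v-\eta)-(\hat v-\eta)\big]dt=\int_\eta^V(y-\eta)\Big(\frac1{M(y)}-\frac1{B(y)}\Big)dy .$$

The function $m\mapsto1/m-1/\max\{\bar a_0,m+J(y)\}$ is decreasing on $(0,\infty)$. As $M\le\delta$, the last bracket is at least $1/\delta-1/A(y)$. Letting $\eta\to0$ proves assertion 1.

*Step 3: Attainment.* The policy $P^*$ is one-sided, with $|P^*_2|\le v_{\max}/\delta$. Let $z=v-\hat v>0$, and write $\sigma'=\sigma_a'(E(v)-E(\hat v))$. Then
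$$\delta P_1^*-z-A(\hat v)|P_2^*|=\delta h'(v)-(1-\sigma')\Big(\frac{\delta v}{A(v)}-\hat v\Big)\ge\delta\lambda-(1-\sigma')z .$$
Since $E(v)-E(\hat v)\ge z^2/(2A(v_{\max}))$,
$$(1-\sigma')z\le z\,e^{-az^2/(2A(v_{\max}))}\le\sqrt{A(v_{\max})/(ea)} .$$
This proves (7), and Theorem 1 gives feasibility. The cruising gap is $H^*+h$. It tends to $H^*$ pointwise as $\lambda,\mu\to0$, with $a$ chosen correspondingly large. ∎

## Appendix D. Proof of Theorem 3

*Step 1: Sufficiency.* For policy (4), write $\sigma'=\sigma_a'((v^2-\hat v^2)/(2\delta))$. Then
$$R(v,\hat v,B)=\frac{\delta(v-\hat v)+\sigma'\hat vB}{\delta h'(v)+\sigma'v},\qquad h'(v)=\lambda+\mu\frac{v(2v_{\max}-v)}{(v_{\max}-v)^2}. \tag{16}$$
With $z=v-\hat v>0$, condition (7) becomes
$$\delta h'(v)\ge(1-\sigma')z+\sigma'\,\frac{\hat v(\tilde A(\hat v)-\delta)}{\delta}.$$
The first term on the right is at most $ze^{-az^2/(2\delta)}\le\sqrt{\delta/(ea)}$. The second is at most $v(\tilde A(v)-\delta)/\delta$, because $\tilde A$ is nondecreasing and exceeds $\delta$. Assertion 1 follows from (9).

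*Step 2: Necessity.* If $0<\lambda<\lambda^*$, there is $v^\circ\in(0,v_{\max})$ with $\delta^2h'(v^\circ)<v^\circ(A(v^\circ)-\delta)$. Equivalently,
$$\vartheta A(v^\circ)>\delta,\qquad \vartheta:=\frac{v^\circ}{v^\circ+\delta h'(v^\circ)}\in(0,1).$$
Take $y_i=v^\circ+iz$. If first $a\to\infty$ and then $z\to0$, (16) turns the recursion (8) into
$$M_i=\vartheta B_{i-1},\qquad B_i=M_i+J(v^\circ).$$

If $A(v^\circ)=\delta+J(v^\circ)$, choose $B_0=0$. The limiting recursion gives
$$M_n=J(v^\circ)(\vartheta+\dots+\vartheta^{n-1}).$$
This exceeds $\delta$ for large $n$, since $\vartheta J(v^\circ)/(1-\vartheta)>\delta$. This case always applies when $\bar a_0\le\delta+2g\varpi$.

Otherwise $A(v^\circ)=\bar a_0$, and the choice $n=1$, $B_0=\bar a_0$ gives $M_1>\delta$.

In either case, fix $n$. The strict inequality $M_n>\delta$ persists for some $z<\eta/n$ and all sufficiently large $a$. Lemma 1 completes the proof. ∎

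## Appendix E. Proof of Theorem 4

*Step 1: A logarithmic profile.* Let $m$ be the mass and $f(v)$ the resistance of the vehicle. Define $\xi^\circ\in(-1,1)$ by $-k\Lambda(\xi^\circ)=f(v^\circ)$. By Assumption 3, this input is strictly inside its limits. In steady formation, $\xi_i=\xi^\circ$ for all $i$.

Extend $\operatorname{sat}(-k\Lambda(\cdot))$ by constants outside $(-1,1)$, and put
$$\Phi(z)=\big[f(v^\circ)-\operatorname{sat}(-k\Lambda(\xi^\circ+z))\big]/m .$$
Then $\Phi$ is bounded, $\Phi(0)=0$, and $\Phi$ has a Lipschitz constant $K\ge1$. Set $\varepsilon=\bar d/(3mK^2)$, and choose $N$ with $\varepsilon\ln N\ge2+K\varepsilon$.

For $j\in\{0,\dots,N\}$ and $\tau\in[0,N]$, let $r=1+j+\tau$ and
$$z(r)=\varepsilon\big(\ln(N/r)\big)_+,\qquad X(j,\tau)=j\,z(r)-\tau\,\Phi(z(r)).$$
For $j<N$, write $\Delta X=X(j+1,\tau)-X(j,\tau)$. Since $|z'(r)|\le\varepsilon/r$,
$$|\partial_\tau X+\Phi(z(r))|\le K\varepsilon,\qquad |\Delta X-z(r)|\le K\varepsilon . \tag{17}$$
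Moreover, $X=0$ if $j=N$ or $\tau\ge N-1$.

*Step 2: The motion.* Put $t_*=W\delta/(2v^\circ)$. For $0\le t\le Nt_*$, prescribe positive speeds by
$$v_i(t)^2=(v^\circ)^2-\delta W\,X(N-i,\ N-t/t_*).$$
This is possible for small $\eta$. The leader has constant speed, and all followers start at $v^\circ$. Obtain the positions by integration from the steady formation, and compute $\xi_i$ with $Y_i=W$.

In what follows, the constants in $O(\cdot)$ may depend on $N$, but not on $\lambda,\mu,a,W$. We have
$$v_i-v^\circ=O(W),\qquad q_i(t)-q_i(0)=O(W^2),\qquad h(v_i)-h(v^\circ)=O(\eta W).$$
The last estimate holds because $h'\le2h'(v^\circ)$ on a neighborhood of $v^\circ$ that is independent of $\lambda$ and $\mu$.

The argument of $\sigma_a$ equals $W\Delta X/2$, and $\sigma_a$ differs from the positive part by at most $1/a\le\eta W$. Consequently,
$$\xi_i=\xi^\circ+(\Delta X)_++O(\eta),\qquad \dot v_i=\frac{v^\circ}{v_i}\,\partial_\tau X=\partial_\tau X+O(\eta). \tag{18}$$

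*Step 3: The disturbances.* By (18), $\xi_i\ge\xi^\circ-O(\eta)$. For small $\eta$, propulsion therefore never saturates, and $Y_i=W$ solves the adaptation law. The motion requires the disturbances
$$d_i/m=\dot v_i+\Phi(\xi_i-\xi^\circ)+\big(f(v_i)-f(v^\circ)\big)/m .$$
By (17), (18) and $z(r)\ge0$,
$$|d_i|/m\le K\varepsilon+K^2\varepsilon+O(\eta)\le\bar d/m$$
for small $\eta$.

At $t=Nt_*$, vehicle $N$ has $r=1$. Hence, again for small $\eta$,
$$\xi_N\ge\xi^\circ+\varepsilon\ln N-K\varepsilon-O(\eta)>1 .$$
There is thus a first time at which some $\xi_i$ equals $1$. Until then the prescribed motion is the closed-loop solution, which therefore breaks down. ∎
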